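# A UNICHAIN THEOREM FOR STABLE CONTROLLED FELLER PROCESSES AND ITS APPLICATION TO ADAPTIVE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete time controlled Markov processes in a Polish space are considered. They have a compact control set, a bounded continuous cost, a weakly continuous transition operator and, if the space is not compact, a Lyapunov function. The only further ergodic assumption is that no stationary, possibly randomized, control has two invariant probability measures. It is shown that the optimal average cost is constant and is the uniform limit on compact sets of the normalized finite horizon and discounted costs. For every initial distribution there is an optimal randomized stationary control. Continuous stationary controls are almost optimal from all states, and they need no randomization if the control set is path connected. Suppose also that the model depends continuously on an unknown parameter from a compact set, with a uniform Lyapunov condition. Then finitely many such controls serve all values of the parameter, and an adaptive control that is fixed after a finite time fails to be almost optimal with exponentially small probability. Examples show that uniqueness for continuous controls alone is not enough, and that a stationary control optimal for all initial states need not exist.

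## 0. Introduction

Let $(x_n)$ be a controlled Markov process in a Polish space $E$ with transition operator $P^{\alpha,v}(x,\cdot)$. The control $v$ and the unknown parameter $\alpha$ belong to compact metric spaces $U$ and $\mathbb A$. A *strategy* $\sigma$ chooses $v_n$ from the observed past, possibly at random. For a continuous function $c:E\times U\to[0,1]$ the problem is to minimize

$$J_x^\alpha(\sigma)=\limsup_{n\to\infty}n^{-1}E_x^{\alpha,\sigma}\sum_{t<n}c(x_t,v_t).\tag{1}$$

A *stationary control* is a Borel map $u:E\to\mathcal P(U)$. It is *nonrandomized* if its values are points of $U$.

Duncan, Pasik-Duncan and Stettner [3] used uniform large deviations to justify a simple adaptive procedure: test finitely many controls and keep the best one. Three of their hypotheses concern the dynamics. These are weak continuity, a Lyapunov condition, and uniqueness of the invariant measure for continuous controls. The fourth postulates a finite family of continuous controls that contains an almost optimal one for every $\alpha$. It is verified in [3] for two uniformly ergodic models with positive continuous densities. This leaves open whether uniqueness of invariant measures, which drives the large deviation estimate, can also solve the control problem.

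The question arises even when $\alpha$ is known. For finite $E$, uniqueness is the classical unichain condition, and it gives a constant optimal cost and an optimal stationary control [4, 11]. For general $E$, minimization over invariant measures gives a control that is optimal only almost everywhere with respect to its own invariant measure [8, 10]; see also [17] for almost everywhere constancy of the optimal cost. To reach every initial state it is usual to add a recurrence or minorization condition [1, 10], or a bound on the relative discounted costs [5, 13]. The results on approximation by simple controls or finite models in [2, 9, 15] also use additional ergodicity, domination or contraction hypotheses.

Here only weak continuity and a Lyapunov condition are assumed, together with uniqueness for all stationary controls. The following results are obtained.

- The optimal value of (1) is constant. It is the uniform limit on compact sets of the normalized finite horizon and discounted values (Theorem 2).
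- For each initial distribution there is an optimal stationary control, possibly randomized (Theorem 3).
- Continuous controls are almost optimal from all states. They can be taken nonrandomized if $U$ is path connected (Theorem 4).
- If the continuity and the Lyapunov condition hold jointly in $\alpha$, as in [3], then the finite family postulated there exists in the same class of controls. The adaptive procedure then has an exponentially small error probability (Theorems 5 and 6).

The first two results are proved under a weaker condition, which for finite models is weak communication. Uniqueness is required of more controls than in [3]. Model II below shows that the condition of [3] does not suffice.

The main step is to pass from statements that hold almost everywhere for all invariant measures to statements that hold uniformly. This is a controlled counterpart of the semi-uniform ergodic theorem of [14, 16], and it is proved in Section 1. Stationary controls are constructed in Section 2 and the adaptive problem is solved in Section 3. Section 4 contains the examples.

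The following notation is used:

- $\mathcal C(E)$ is the space of bounded continuous functions, with the supremum norm;
- $\mathcal P(\cdot)$ is the space of probability measures with the weak topology, and points are identified with Dirac measures;
- $P^u$ and $c^u$ are the transition operator and the cost averaged over a stationary control $u$;
- $\chi_B$ is the indicator of $B$, and invariant measures are probability measures.

## 1. Uniform convergence of the optimal costs

In Sections 1 and 2 the parameter is fixed and omitted. The following assumptions are made.

**(B1)** For $f\in\mathcal C(E)$ the function $(x,v)\mapsto P^vf(x)$ is continuous.

**(B2)** There are a Borel function $V\ge0$ that is bounded on compact sets, a function $\Phi:E\to[1,\infty)$ with compact sets $\{\Phi\le m\}$, and a constant $b$ such that $P^vV\le V+b-\Phi$ for all $v\in U$.

If $E$ is compact then (B2) holds with $V=0$ and $\Phi=b=1$. In general it gives, for every strategy,

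$$E_x^\sigma\sum_{t<n}\Phi(x_t)\le V(x)+bn.\tag{2}$$

Define the monotone operator $T:\mathcal C(E)\to\mathcal C(E)$ by

$$Tf(x)=\min_{v\in U}[c(x,v)+P^vf(x)].$$

The minimum is attained by a Borel map $u:E\to U$, which is called *greedy for* $f$. The minimal expected cost of $n$ steps is $w_n=T^n0$. The minimal expected cost with discount factor $\beta<1$ is the unique $w^\beta\in\mathcal C(E)$ with $w^\beta=T(\beta w^\beta)$. These facts are standard [8].

If $h$ is bounded, $g\ge0$ and $c^u+P^uh\le h+a+g$, then summation gives

$$E_x^u\sum_{t<n}c(x_t,v_t)\le na+2\|h\|+E_x^u\sum_{t<n}g(x_t).\tag{3}$$

Similarly, $Th\ge h+a-g$ gives the corresponding lower bound for every strategy.

Let $\mathcal G$ be the set of $\mu\in\mathcal P(E\times U)$ such that

$$\int(P^vf(x)-f(x))\,\mu(dx,dv)=0\quad\text{for all }f\in\mathcal C(E).$$

Let $\mathcal I$ be the set of their marginals on $E$. By disintegration, $\mathcal I$ consists of all invariant measures of all stationary controls. Put

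$$\lambda=\inf_{\mu\in\mathcal G}\mu(c).$$

The measure $n^{-1}\sum_{t<n}P_x^\sigma\{(x_t,v_t)\in\cdot\}$ is called a *mean occupation measure*. The first lemma collects familiar facts.

**LEMMA 1.** *Assume* (B1) *and* (B2)*, and let $W\subset E$ be compact.*

(i) *Any sequence of mean occupation measures with $n\to\infty$, initial states in $W$ and arbitrary strategies is relatively compact, and its limit points are in $\mathcal G$.*

(ii) *The sets $\mathcal G$ and $\mathcal I$ are nonempty, convex and compact, and $\pi(\Phi)\le b$ for $\pi\in\mathcal I$.*

(iii) *We have $\liminf_n\inf_W w_n/n\ge\lambda$. For closed $F\subset E$,*

$$\limsup_{n\to\infty}\sup_{x\in W}\sup_\sigma n^{-1}\sum_{t<n}P_x^\sigma\{x_t\in F\}\le\sup_{\pi\in\mathcal I}\pi(F).\tag{4}$$

*Proof.* Tightness in (i) follows from (2). The integral of $P^vf-f$ with respect to a mean occupation measure is at most $2\|f\|/n$ in absolute value. By (B1) this proves (i), and it shows that $\mathcal G\ne\emptyset$.

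If $\pi$ is invariant for $u$, then by Jensen's inequality

$$0=\pi(V\wedge N-P^u(V\wedge N))\ge\pi(V\wedge N-(V+b-\Phi)\wedge N).$$

The last integrand is at least $-b$ and tends to $\Phi-b$ as $N\to\infty$. Fatou's lemma gives $\pi(\Phi)\le b$. Thus the closed convex set $\mathcal G$ is tight, which proves (ii). Part (iii) follows from (i) and the portmanteau theorem. ∎

The next lemma is a maximal inequality for $T$. It is modelled on Garsia's proof of the maximal ergodic theorem [6]. Extrema of iterates are used in a similar way for monotone maps in [7].

**LEMMA 2.** *Assume* (B1)*. For $a\ge0$ and $N\ge1$ let*

$$h_N=\min_{0\le n<N}(w_n-na),\qquad F_N=\{x:w_n(x)\ge na\text{ for }1\le n\le N\}.$$

*Then $h_N\in\mathcal C(E)$, the set $F_N$ is closed, and*

$$Th_N\le h_N+a+\chi_{F_N}.\tag{5}$$

*Proof.* The first two assertions follow from the continuity of $w_n$. By monotonicity,

$$Th_N\le\min_{0\le n<N}(w_{n+1}-na)=a+\min_{1\le n\le N}(w_n-na).$$

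Outside $F_N$ the last minimum is negative. It is therefore unchanged if the term $n=0$ is included, and so it is at most $h_N$. On $F_N$ we have $h_N=0$ and $Th_N\le w_1\le1$. ∎

**THEOREM 1.** *Assume* (B1) *and* (B2)*, and let $a\ge0$. Suppose that for every $\pi\in\mathcal I$,*

$$\liminf_{n\to\infty}w_n(x)/n\le a\quad\text{for }\pi\text{-almost all }x.$$

*Then $\limsup_n\sup_W w_n/n\le a$ for every compact set $W$.*

*Proof.* Fix $\varepsilon>0$ and apply Lemma 2 with $a+\varepsilon$ in place of $a$. By hypothesis $\bigcap_NF_N$ is null for every $\pi\in\mathcal I$. The sets

$$\{\pi\in\mathcal I:\pi(F_N)\ge\varepsilon\},\qquad N=1,2,\dots,$$

are compact and decreasing, and their intersection is empty. Hence one of them is empty. For this $N$ use a control that is greedy for $h_N$. By (5), (3) and (4), $\limsup_n\sup_Ww_n/n\le a+2\varepsilon$. ∎

**COROLLARY 1.** *If* (B1) *and* (B2) *are satisfied, the following are equivalent.*

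(a) *$\liminf_nw_n/n\le\lambda$ almost everywhere for every $\pi\in\mathcal I$.*

(b) *$w_n/n\to\lambda$ uniformly on compact sets.*

(c) *$(1-\beta)w^\beta\to\lambda$ uniformly on compact sets as $\beta\uparrow1$.*

(d) *For every $\delta>0$ there is $h\in\mathcal C(E)$ such that*

$$|Th-h-\lambda|\le\delta\Phi.\tag{6}$$

*In this case* (6) *holds with $h=\beta w^\beta$ for all $\beta$ sufficiently close to $1$.*

*Proof.* Theorem 1 and Lemma 1(iii) show that (a) implies (b).

Assume (b). Put $a=\lambda+\delta$ and choose $N$ with $w_N<Na$ on $\{\Phi\le1/\delta\}$. Then $\chi_{F_N}\le\delta\Phi$, so $Th_N\le h_N+\lambda+2\delta\Phi$. Fix a compact set $W$. By (2) and (3), a greedy control has expected $n$-step cost at most $n(\lambda+2\delta b)+C$ for all $n$ and all $x\in W$. By (b), every strategy has expected $n$-step cost at least $n(\lambda-\delta)-C$ there, if $C$ is large enough. Now (c) follows from the identity

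$$(1-\beta)\sum_{t\ge0}\beta^tc_t=(1-\beta)^2\sum_{n\ge1}\beta^{n-1}\sum_{t<n}c_t.$$

For $h=\beta w^\beta$ we have $Th-h=(1-\beta)w^\beta\in[0,1]$. Thus (6) always holds on $\{\Phi>1/\delta\}$, and (c) gives it on the compact complement. Finally, (d) together with (2) and (3) gives $\limsup_nw_n/n\le\lambda+\delta b$ everywhere, which implies (a). ∎

Two ergodic assumptions are now introduced.

**(B3)** Every $\pi\in\mathcal I$ is absolutely continuous with respect to an ergodic invariant measure of some stationary control.

**(B4)** Every stationary control has at most one invariant measure.

A unique invariant measure is ergodic, so (B4) implies (B3). For finite $E$ and $U$ these are the weak communication and unichain conditions of [11], respectively.

**LEMMA 3.** *Assume* (B1)–(B3)*. For each $\pi\in\mathcal I$ there are a Borel set $L$ with $\pi(L)=1$ and a stationary control $\hat u$ such that for all $x\in L$,*

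$$P^{\hat u}(x,L)=1,\qquad\lim_{n\to\infty}n^{-1}E_x^{\hat u}\sum_{t<n}c(x_t,v_t)=\lambda.$$

*Proof.* Any Borel set $A_0$ of full measure for an invariant measure of a kernel $Q$ contains an absorbing set of full measure. Indeed, take the intersection of the sets $A_{k+1}=\{x\in A_k:Q(x,A_k)=1\}$.

Choose $\mu^*\in\mathcal G$ with $\mu^*(c)=\lambda$, and disintegrate it into a measure $\pi^*$ and a control $u^*$. By the ergodic theorem, the expected average cost of $u^*$ converges $\pi^*$-almost everywhere to a function with integral $\lambda$. This function is at least $\lambda$ by Lemma 1(iii). Hence it equals $\lambda$ on a $u^*$-absorbing set $L_0$ with $\pi^*(L_0)=1$.

By (B3), $(\pi+\pi^*)/2\ll\pi'$ for an ergodic invariant measure $\pi'$ of some control $u'$. Since $\pi'(L_0)>0$, there is a $u'$-absorbing set $L_1$ with $\pi'(L_1)=1$ from every point of which $u'$ leads to $L_0$ almost surely. Put $L=L_0\cup L_1$. Let $\hat u=u^*$ on $L_0$ and $\hat u=u'$ elsewhere. The limit follows from the strong Markov property and dominated convergence. ∎

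**THEOREM 2.** *Assume* (B1)*,* (B2)*, and either* (B3) *or* (B4)*. Then the assertions* (a)–(d) *of Corollary* 1 *hold, and $\inf_\sigma J_x(\sigma)=\lambda$ for every $x\in E$. Given $\varepsilon>0$, for all $\beta$ sufficiently close to $1$ each discount optimal control $u$, that is, each control greedy for $\beta w^\beta$, satisfies $J_x(u)\le\lambda+\varepsilon$ for every $x$.*

*Proof.* Lemma 3 gives (a). By (6), (3) and (2), a greedy control satisfies $J_x(u)\le\lambda+\delta b$. The lower bound $J_x(\sigma)\ge\lambda$ is in Lemma 1(iii). ∎

This theorem justifies discretization without any minorization condition. Let $E$ be compact. Let $q_k:E\to E$ be Borel maps with finite range that converge uniformly to the identity, and let $U_k$ be a finite $1/k$-net in $U$. The *$k$th finite model* has states $q_k(E)$, controls $U_k$, cost $c$ and transition probabilities $P^v(x,q_k^{-1}\{y\})$. It need not be unichain.

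**COROLLARY 2.** *Let $E$ be compact and assume* (B1) *and* (B3)*. The optimal average costs of the finite models converge uniformly to $\lambda$. For each $\varepsilon>0$ there is $\beta$ such that, for all large $k$, every $\beta$-discount optimal control $\bar u_k:q_k(E)\to U_k$ of the $k$th model satisfies $\sup_xJ_x(\bar u_k\circ q_k)\le\lambda+\varepsilon$.*

*Proof.* Take $\Phi=1$ and $h=\beta w^\beta$ as in (6). The Bellman operators $T_k$ of the finite models satisfy $\max_{q_k(E)}|T_kh-Th|\to0$. Hence their optimal average costs are within $\delta+o(1)$ of $\lambda$.

By the contraction property, their discounted values differ from $w^\beta$ by $o(1)$ uniformly. By uniform continuity, $u=\bar u_k\circ q_k$ therefore satisfies $c^u+P^uh\le Th+o(1)$ on $E$. Now apply (6) and (3) with $\delta<\varepsilon$. ∎

## 2. Optimal and continuous stationary controls

Lemma 3 gives optimality on a set that the process may never reach. In the next proof the states outside this set are used as a clock, which tells a stationary control how accurate it has to be.

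**THEOREM 3.** *Assume* (B1)*,* (B2)*, and either* (B3) *or* (B4)*. For every $\nu\in\mathcal P(E)$ there is a stationary, possibly randomized, control $u$ such that for $\nu$-almost all $x$,*

$$\lim_{n\to\infty}n^{-1}E_x^u\sum_{t<n}c(x_t,v_t)=\lambda.$$

*Proof.* Replacing $\nu$ by an equivalent measure, we may assume that $\nu(V)<\infty$.

STEP I. *A time dependent strategy.* By Theorem 2 there are $h_k\in\mathcal C(E)$, $k\ge1$, with $h_k\ge0$ and $Th_k\le h_k+\lambda+\Phi/k$. Let $u_k$ be greedy for $h_k$. Divide time into consecutive blocks of lengths $n_k\ge\max\{1,k\|h_{k+1}\|\}$. If $t$ has position $j\in\{0,\dots,n_k-1\}$ in block $k$, put

$$\sigma_t=u_k,\qquad\delta_t=2/k,\qquad g_t=h_k+j/k.$$

Then $g_{t+1}\le h_k+(j+1)/k$, also at the end of a block. Consequently

$$c^{\sigma_t}+P^{\sigma_t}g_{t+1}\le g_t+\lambda+\delta_t\Phi.\tag{7}$$

Denote the strategy $(\sigma_t)$ by $\sigma$.

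STEP II. *The clock.* Let

$$\overline P=\sum_{k\ge1}2^{-k}P^{u_k},\qquad m=\sum_{t\ge0}2^{-t-1}\nu\overline P^{\,t}.$$

Choose $\pi\in\mathcal I$ for which the part of $m$ that is absolutely continuous with respect to $\pi$ has the largest mass. Such a $\pi$ exists: take a countable convex combination of a maximizing sequence. The remaining part $m_s$ of $m$ is singular to every $\pi'\in\mathcal I$, since otherwise $(\pi+\pi')/2$ would give a larger mass.

One Borel set separates $m_s$ from all of $\mathcal I$. This is Rainwater's lemma [12], and its proof is recalled. For each $\pi'\in\mathcal I$,

$$\inf\{\pi'(f)+m_s(1-f):f\in\mathcal C(E),\ 0\le f\le1\}=0.$$

Since $\mathcal I$ is compact and convex, the minimax theorem gives such functions $f_j$ with $\pi'(f_j)+m_s(1-f_j)\le2^{-j}$ for all $\pi'\in\mathcal I$. The set $S=\{f_j\to1\}$ carries $m_s$ and is null for every $\pi'\in\mathcal I$.

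Take $L$ and $\hat u$ from Lemma 3 for $\pi$, so that $m(L\cup S)=1$. Under $P_\nu^\sigma$ the law of $x_t$ is absolutely continuous with respect to $m$, and $\Phi(x_t)$ is integrable by (2). By inner regularity there are increasing compact sets $B_t\subset S$, on each of which $\Phi$ is bounded, such that

$$m\Big(L\cup\bigcup_tB_t\Big)=1,\qquad E_\nu^\sigma[\Phi(x_t);\ x_t\notin L\cup B_t]\le2^{-t}.\tag{8}$$

Put $e=2$ on $L$. For $x\notin L$ put $e(x)=\delta_t$, where $t$ is the first index with $x\in B_t$, and put $e(x)=0$ if there is no such index. Then $e>0$ $m$-almost everywhere, and $e\ge\delta_t$ on $L\cup B_t$. Outside $L$, for every $s$,

$$e\Phi\le\delta_s\Phi+2\big(\sup_{B_s}\Phi\big)\chi_{B_s}.$$

The set $B_s$ is closed and null for all of $\mathcal I$, and $\delta_s\to0$. Thus (2) and (4) show that, for every initial state and every strategy,

$$E_x\sum_{t<n}(e\Phi\chi_{E\setminus L})(x_t)=o(n).\tag{9}$$

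STEP III. *Removal of the dependence on time.* Start the process from $x$ at time $t$, use $\sigma_t,\sigma_{t+1},\dots$, and let $R_t(x)\in[0,\infty]$ be the expectation of

$$\sum_{s\ge t}(\delta_s-e(x_s))^+\Phi(x_s).$$

By (8), $\nu(R_0)\le4$. Put $G_t=g_t+R_t$ and $G=\inf_tG_t$. Then $G$ is Borel, nonnegative and finite $\nu$-almost everywhere. Since $R_t=(\delta_t-e)^+\Phi+P^{\sigma_t}R_{t+1}$, inequality (7) gives

$$c^{\sigma_t}+P^{\sigma_t}G\le c^{\sigma_t}+P^{\sigma_t}G_{t+1}\le G_t+\lambda+e\Phi.$$

Let $u=\hat u$ on $L$ and $u=u_1$ on $\{e=0\}$. At the remaining points let $u(x)=\sigma_{t(x)}(x)$, where $t(x)$ is the least $t$ with $G_t(x)\le G(x)+e(x)$. At these points

$$c^u+P^uG\le G+\lambda+2e\Phi.\tag{10}$$

Let $\tau$ be the entrance time to $L$. Before $\tau$ only values of the controls $u_k$ are used. By induction, the law of $x_t$ on $\{t<\tau\}$ under $P_\nu^u$ is absolutely continuous with respect to $m$. So for $\nu$-almost all $x$, the set $\{e=0\}$ is almost surely not visited before $\tau$, and $G(x)<\infty$. For such $x$, (10) and (9) give

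$$E_x^u\sum_{t<n\wedge\tau}(c(x_t,v_t)-\lambda)\le G(x)+o(n).$$

By Lemma 3 and dominated convergence, the expectation of the remaining sum over $\tau\le t<n$ is $o(n)$. Lemma 1(iii) gives the opposite inequality. ∎

**REMARK 1.** By (7) and (2), the time dependent strategy $\sigma$ is optimal for all initial states. The stationary control cannot always be chosen independently of $\nu$, as Model III shows. Whether randomization can be avoided in Theorem 3 is not decided here.

In [3], continuous controls are obtained by smoothing piecewise constant ones whose discontinuities are null for a given reference measure. The same plan is followed below. The reference measure is now produced by (B4).

**THEOREM 4.** *Assume* (B1)*,* (B2) *and* (B4)*. For each $\varepsilon>0$ there is a continuous map $u:E\to\mathcal P(U)$ with $J_x(u)\le\lambda+\varepsilon$ for all $x$. If $U$ is path connected, then $u$ can be chosen in $C(E,U)$.*

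*Proof.* A continuous control $u$ defines a model with a single action, transition operator $P^u$ and cost $c^u$. This model satisfies (B1), (B2) and (B4). By Lemma 1 and Theorem 2 it has exactly one invariant measure $\pi^u$, and

$$J_x(u)=\lambda^u:=\pi^u(c^u)\quad\text{for all }x.\tag{11}$$

Fix $\delta>0$ and take $h$ as in (6). Let $K=\{\delta\Phi\le1+2\|h\|\}$. By uniform continuity on $K\times U$ there is a finite set $U_0=\{a_1,\dots,a_k\}\subset U$ such that the functions $f_i=c(\cdot,a_i)+P^{a_i}h$ satisfy $\min_if_i\le Th+\delta$ on $K$.

STEP I. *The reference measure.* Let $\eta$ be the invariant measure of the control that chooses uniformly from $U_0$. We claim that $\pi\ll\eta$ whenever $\pi$ is invariant for a stationary control $u'$ with values in $\mathcal P(U_0)$.

Let $\pi=\pi_a+\pi_s$ be the Lebesgue decomposition with respect to $\eta$. Since $\eta P^{u'}\le k\eta$, the measure $\pi_aP^{u'}$ is absolutely continuous with respect to $\eta$. It is also at most $\pi$, so it is at most $\pi_a$. The masses agree, so $\pi_aP^{u'}=\pi_a$ and hence $\pi_sP^{u'}=\pi_s$.

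Suppose that $\pi_s\ne0$. Use $u'$ on an $\eta$-null Borel set that carries $\pi_s$, and use the uniform control elsewhere. Both $\eta$ and $\pi_s/\pi_s(E)$ are invariant for this control, contrary to (B4).

STEP II. *A piecewise constant control.* The law of $f_i-f_j$ under $\eta$ has at most countably many atoms. So there are $t_1,\dots,t_k\in[0,\delta]$ such that the closed set

$$Z=\bigcup_{i\ne j}\{f_i+t_i=f_j+t_j\}$$

is $\eta$-null. Let $i(x)$ be the least index that minimizes $f_i(x)+t_i$, and put $\bar u(x)=a_{i(x)}$. This control is locally constant outside $Z$. Considering $K$ and its complement separately gives

$$c^{\bar u}+P^{\bar u}h\le Th+2\delta\Phi\le h+\lambda+3\delta\Phi.\tag{12}$$

The set $\Gamma=\{(x,v):x\in Z\text{ or }v=\bar u(x)\}$ is closed. Let $\mu\in\mathcal G$ be a limit point of mean occupation measures of $\bar u$, and let $\pi$ be its marginal. Then $\mu$ is carried by $\Gamma\cap(E\times U_0)$, so $\pi(Z)=0$ by Step I. Hence $\mu$ is carried by the graph of $\bar u$, and $\pi$ is invariant for $\bar u$. Integration of (12) gives $\mu(c)\le\lambda+3\delta b$.

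STEP III. *Smoothing.* Let $\gamma:[1,k]\to\mathcal P(U)$ be a continuous path with $\gamma(i)=a_i$. If $U$ is path connected, choose it with values in $U$. The controls

$$u_n(x)=\gamma\big(1+(i(x)-1)\min\{1,n\operatorname{dist}(x,Z)\}\big)$$

are continuous, and they equal $\bar u$ where $\operatorname{dist}(x,Z)\ge1/n$.

Let $\mu_n\in\mathcal G$ correspond to $u_n$ and $\pi^{u_n}$, and let $\mu'$ be any limit point of $(\mu_n)$. It is carried by $\Gamma$, so it has a disintegration $u'$ that equals $\bar u$ outside $Z$. Since $\pi(Z)=0$, the measure $\pi$ is invariant for $u'$ too. By (B4) the marginal of $\mu'$ is $\pi$, and thus $\mu'=\mu$. Therefore $\lambda^{u_n}=\mu_n(c)\to\mu(c)$. It remains to take $3\delta b<\varepsilon$ and use (11). ∎

Some condition on $U$ is needed for the last assertion. If $E$ is connected and $U$ is finite, then $C(E,U)$ contains only constants.

## 3. Adaptive control with observation of cost

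The parameter is now restored, and the following assumptions are made.

**(A1)** For $f\in\mathcal C(E)$ the function $(\alpha,v,x)\mapsto P^{\alpha,v}f(x)$ is continuous.

**(A2)** There are a continuous function $\psi:\mathbb A\times E\to[1,\infty)$, a function $\Phi$ as in (B2) and a constant $b$ such that for all $\alpha,v,x$,

$$\int\psi(\alpha,y)\,P^{\alpha,v}(x,dy)\le e^{b-\Phi(x)}\psi(\alpha,x).$$

**(A3)** Condition (B4) holds for every $\alpha$.

The Lyapunov condition of [3] implies (A2). Indeed, under that condition $q(x)=\inf_{\alpha,v}\psi/P^{\alpha,v}\psi$ has compact sublevel sets and a positive lower bound, and one can take $\Phi=b+\log q$ with $b$ large.

By Jensen's inequality, (A2) gives (B2) with $V=\log\psi(\alpha,\cdot)$. Moreover, $\psi(\alpha,x_n)\exp\sum_{t<n}(\Phi(x_t)-b)$ is a supermartingale under every strategy. Hence

$$P_x^{\alpha,\sigma}\Big\{\sum_{t<n}\Phi(x_t)>(b+1)n\Big\}\le\psi(\alpha,x)e^{-n}.\tag{13}$$

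**THEOREM 5.** *Assume* (A1)–(A3)*.*

(i) *The optimal cost $\lambda(\alpha)$ is continuous. For each $\delta>0$ there is a finite set $\mathcal H\subset\mathcal C(E)$ such that for every $\alpha$ some $h\in\mathcal H$ satisfies $|T^\alpha h-h-\lambda(\alpha)|\le\delta\Phi$.*

(ii) *For each $\varepsilon>0$ there are continuous controls $u_1,\dots,u_r$ such that*

$$\min_{k\le r}\lambda^{u_k}(\alpha)\le\lambda(\alpha)+\varepsilon\quad\text{for all }\alpha.$$

*If $U$ is path connected, they can be chosen in $C(E,U)$.*

*Proof.* Fix $\alpha$ and take $h$ satisfying (6) for this $\alpha$, with $\delta'$ in place of $\delta$. For $\alpha'$ near $\alpha$ and all $v$,

$$|P^{\alpha',v}h-P^{\alpha,v}h|\le\delta'\Phi.$$

This follows from (A1) on the compact set $\{\delta'\Phi\le2\|h\|\}$, and it is trivial elsewhere. Thus $|T^{\alpha'}h-h-\lambda(\alpha)|\le2\delta'\Phi$.

By (2), (3), the corresponding lower bound and Theorem 2, we get $|\lambda(\alpha')-\lambda(\alpha)|\le2\delta'b$. Hence $\lambda$ is continuous, and near $\alpha$,

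$$|T^{\alpha'}h-h-\lambda(\alpha')|\le2\delta'(1+b)\Phi.$$

Compactness of $\mathbb A$ gives (i).

For a continuous control $u$, apply (i) to the single action models $P^{\alpha,u}$. It shows that $\lambda^u(\alpha)$ is continuous. By Theorem 4 the open sets $\{\alpha:\lambda^u(\alpha)<\lambda(\alpha)+\varepsilon\}$ cover $\mathbb A$, and a finite subcover gives (ii). ∎

Consider the following version $\hat\sigma_n$ of the strategy of [3]. For $k=1,\dots,r$ use $u_k$ at the times $(k-1)n\le t<kn$, and record the total cost $S_k$ of this period. From time $rn$ on, use a control for which $S_k$ is smallest.

**THEOREM 6.** *Assume* (A1)–(A3)*, fix $\varepsilon>0$, and take $u_1,\dots,u_r$ from Theorem* 5*. There are $C,p>0$ such that for all $n,\alpha,x$,*

$$P_x^{\alpha,\hat\sigma_n}\Big\{\lim_{N\to\infty}N^{-1}\sum_{t<N}c(x_t,v_t)\le\lambda(\alpha)+3\varepsilon\Big\}\ge1-C\psi(\alpha,x)e^{-pn}.\tag{14}$$

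*Moreover, for every strategy $\sigma$, including those that use the value of $\alpha$,*

$$P_x^{\alpha,\sigma}\Big\{n^{-1}\sum_{t<n}c(x_t,v_t)<\lambda(\alpha)-\varepsilon\Big\}\le C\psi(\alpha,x)e^{-pn}.\tag{15}$$

*Proof.* Put $\delta=\varepsilon/(2r(b+1))$. Apply Theorem 5(i) to the original family of models and to the $r$ single action families $P^{\alpha,u_k}$. Let $H$ bound the norms of the finitely many functions obtained.

Fix $\alpha$ and $k$, and let $h$ be the function for $P^{\alpha,u_k}$. In the $k$th period the variables

$$\xi_t=c(x_t,v_t)+h(x_{t+1})-c^{u_k}(x_t)-P^{\alpha,u_k}h(x_t)$$

are martingale differences bounded by $1+2H$. Summation over this period gives

$$|S_k-n\lambda^{u_k}(\alpha)|\le\Big|\sum\xi_t\Big|+2H+\delta\sum_{t<rn}\Phi(x_t).$$

By (13) the last term exceeds $\varepsilon n/2$ with probability at most $\psi(\alpha,x)e^{-rn}$. For $n\ge8H/\varepsilon$, Azuma's inequality therefore yields

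$$P_x^{\alpha,\hat\sigma_n}\Big\{\max_k|S_k/n-\lambda^{u_k}(\alpha)|>\varepsilon\Big\}\le\psi(\alpha,x)e^{-rn}+2r\exp\Big(-\frac{\varepsilon^2n}{32(1+2H)^2}\Big).$$

Outside this event the selected control $u$ satisfies $\lambda^u(\alpha)\le\lambda(\alpha)+3\varepsilon$. The same estimate holds for a single control and arbitrary $\varepsilon$. By the Borel–Cantelli lemma, the pathwise average cost of $u$ thus converges almost surely to $\lambda^u(\alpha)$ from every state. This proves (14), with the small values of $n$ absorbed in $C$.

For (15) take $h$ with $T^\alpha h\ge h+\lambda(\alpha)-\delta\Phi$. Under any strategy,

$$\sum_{t<n}c(x_t,v_t)\ge n\lambda(\alpha)-2H-\delta\sum_{t<n}\Phi(x_t)+\sum_{t<n}\big(h(x_{t+1})-P^{\alpha,v_t}h(x_t)\big).$$

Apply (13) and Azuma's inequality again. ∎

**REMARK 2.** By (14), (15) and the Borel–Cantelli lemma, the optimal pathwise cost equals the optimal expected cost. By (B2) the compact set $\{\Phi\le b+1\}$ has finite mean hitting times under all controls. Thus, for path connected $U$, every part of hypothesis (A4) of [3] follows from (A1)–(A3). The numbers $r$ and $p$ come from compactness and are not explicit.

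## 4. Examples

If a kernel has two invariant measures, then it has two mutually singular ones, namely the normalized positive and negative parts of their difference. Hence (B4) holds whenever no two elements of $\mathcal I$ are mutually singular. In particular it holds if no two of the measures $P^v(x,\cdot)$ are mutually singular. No uniform bound on their overlap is needed.

**Model I.** Let $(\theta_n)$ be an uncontrolled Feller process on a compact metric space, with kernel $Q$ and a unique invariant measure $\rho$. Let $x_n=(\theta_n,z_n)$, where $z_n\in\mathbb R^d$ and

$$z_{n+1}=f(x_n,\alpha,v_n)+g(x_n,\alpha,v_n)\zeta_n.$$

Here $f$ and $g$ are bounded and continuous, and the $\zeta_n$ are independent standard Gaussian vectors that are independent of $(\theta_n)$. The matrix $g$ is assumed to be invertible whenever $\theta$ belongs to a Borel set $\Theta_0$ with $\rho(\Theta_0)>0$.

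Clearly (A1) holds, and (A2) holds with $\psi=1+|z|^2$ and $\Phi=1+\log\psi$. Every $\pi\in\mathcal I$ has $\theta$-marginal $\rho$. Considering one transition from $\Theta_0$ shows that

$$\Big(\int_{\Theta_0}Q(\theta,\cdot)\,\rho(d\theta)\Big)\otimes\mathrm{Leb}\ll\pi.$$

So (A3) holds, and Theorems 2–6 apply. If $(\theta_n)$ is an irrational rotation, which models quasiperiodic forcing, then the process is not irreducible under any stationary control.

**Model II.** This model shows that uniqueness for continuous controls cannot replace (A3). Let $E=[-1,1]\cup\{2\}$, $U=[-1,1]$ and $\mathbb A=\{-1,1\}$. The state $2$ is absorbing and has cost $1$, and the other states have cost $0$. Put

$$\Gamma=([-1,0]\times\{-1\})\cup([0,1]\times\{1\}).$$

From $x\in[-1,1]$ the process moves to $2$ with probability $\frac12\operatorname{dist}((x,\alpha v),\Gamma)$. Otherwise the next state is uniform on $[-1,1]$. Conditions (A1) and (A2) hold.

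A continuous control, randomized or not, has a positive absorption probability on some interval. Thus its only invariant measure is the point mass at $2$, and its average cost is $1$. The control equal to $\alpha$ for $x\ge0$ and to $-\alpha$ for $x<0$ has cost $0$ from every point of $[-1,1]$. So continuous controls are not almost optimal.

Adaptive control is impossible as well. At $x=1$ the absorption probabilities for the two values of $\alpha$ add up to at least $1/2$, whatever $v$ is. Hence, for one of these values, a given strategy has average cost $1$ with probability at least $1/4$.

**Model III.** This model shows that Theorem 3 cannot be made uniform in the initial state. Let $\Theta$ be the compact group of dyadic integers. The map $\theta\mapsto\theta+1$ has the Haar measure as its only invariant measure. For $j\ge1$ put

$$d_j=2^j,\qquad l_j=2^j+2\cdot4^j,\qquad N_j=32^j.$$

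Let $s_j(\theta)\in\{0,\dots,N_j-1\}$ be the residue of $\theta-N_j/2$ modulo $N_j$.

The state is $(\theta,y)\in E=\Theta\times\{0,1\}^{\mathbb N}$, and $U=\{0,1\}$. At each step a fair coin $\zeta\in\{0,1\}$ is tossed, $\theta'=\theta+1$, and

$$y_j'=\begin{cases}\zeta&\text{if }s_j(\theta')=0,\\ vy_j&\text{if }1\le s_j(\theta')\le d_j,\\ y_j&\text{if }d_j<s_j(\theta')<l_j,\\ 0&\text{if }s_j(\theta')\ge l_j.\end{cases}$$

Up to an affine normalization, the cost is

$$c(\theta,y,v)=v-\sum_j2^{-j}y_j\chi_{\{d_j\le s_j(\theta)<l_j\}}.$$

Thus a project of type $j$ is *offered* when $s_j=0$, and it is *opened* with probability $1/2$. An opened project requires $v=1$ for $d_j$ steps, after which it slowly pays a total of $2d_j$. It is *abandoned* on the closed and open set

$$Z_j=\{y_j=1,\ s_j<d_j,\ v=0\}\subset E\times U.$$

**THEOREM 7.** *Model III has a compact state space and two actions, and it satisfies* (B1) *and* (B4)*. No stationary control, randomized or not, is optimal for all initial states.*

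*Proof.* The next state is a continuous function of $(\theta,y,v,\zeta)$, which gives (B1). Since $\sum_jl_j/N_j\le3/7$, the set $\{s_j\ge l_j\text{ for all }j\}$ has positive Haar measure. Every $\pi\in\mathcal I$ has the Haar measure as its $\theta$-marginal, and $y=0$ $\pi$-almost surely over this set. So no two elements of $\mathcal I$ are mutually singular, and (B4) holds.

STEP I. *An optimal $\mu\in\mathcal G$ has $\mu(Z_j)=0$ for all $j$.* Consider the two-sided stationary process that corresponds to any $\mu\in\mathcal G$. Projects of type $j$ are opened at the rate $1/(2N_j)$ and abandoned at the rate $\mu(Z_j)$. So the mean payment is

$$\sum_j2d_j\big(1/(2N_j)-\mu(Z_j)\big).$$

Let $\kappa$ be the probability that time $0$ is among the first $d_j$ steps of an opened project of some type $j$. It does not depend on $\mu$. On this event $v_0=1$ unless that project is abandoned. Hence $\mu\{v=1\}\ge\kappa-\sum_jd_j\mu(Z_j)$, and

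$$\mu(c)\ge\kappa-\sum_jd_j/N_j+\sum_jd_j\mu(Z_j).$$

The stationary process that takes $v=1$ exactly when an opened project requires it has cost $\kappa-\sum_jd_j/N_j$. This proves the claim. Note also that $\lambda\le0$, as the control $v=0$ shows.

Suppose now that $u$ is stationary and optimal from every state $(\theta,0)$. By Lemma 1(i) and Step I, the expected frequency of visits to each $Z_j$ tends to $0$ from all these states.

STEP II. *For a residual set of $\theta$, the process started at $(\theta,0)$ almost surely abandons no project.* Otherwise there are $j,k$ and $\delta>0$ for which the Borel set

$$A=\big\{\theta:P^u_{(\theta,0)}\{(x_k,v_k)\in Z_j\}\ge\delta\big\}$$

is not meager. Then $O\setminus A$ is meager for some nonempty closed and open set $O$.

Let $D_t(\theta)$ be the number of projects offered at the times $1,\dots,t$ whose period of length $l_i$, where $i$ is the type, still includes time $t$. Starting from $(\theta,0)$, the probability that $y=0$ at time $t$ is at least $2^{-D_t(\theta)}$. Furthermore $D_t(\theta)\le D(\theta+t)$, where $D=\sum_i\chi_{\{s_i<l_i\}}$ is Haar integrable.

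Choose $M$ and $\gamma>0$ such that $O\cap\{D\le M\}$ has Haar measure greater than $\gamma$. By the ergodic theorem, for almost all $\theta$ and all large $n$,

$$\#\{t<n:\theta+t\in O,\ D_t(\theta)\le M\}>\gamma n.\tag{16}$$

A project of type $i$ is offered at time $t$ exactly when $\theta+t$ has dyadic valuation $5i-1$. So the left side of (16) is locally constant near every $\theta\notin\mathbb Z$. Sets of full Haar measure are dense. It follows that (16) holds for infinitely many $n$ on a residual set of $\theta$.

Choose such a $\theta$ whose orbit avoids $O\setminus A$. By the Markov property, the expected frequency of visits to $Z_j$ from $(\theta,0)$ has upper limit at least $\gamma\delta2^{-M}>0$. This is a contradiction.

STEP III. *Large projects are offered too early.* For each $j_0$, consider the set of $\theta$ such that $s_j(\theta+t)=0$ for some $j\ge j_0$ and some $1\le t\le j$. It is open. It is also dense: given the residue of $\theta$ modulo $2^a$, choose $1\le t\le2^a$ with $\theta+t\equiv0\pmod{2^a}$, and then adjust the higher digits of $\theta$ for a large $j$.

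Take $\theta$ in all these sets and in the residual set of Step II. For infinitely many $j$, a project of type $j$ is offered by time $j$. With probability $1/2$ it is opened, and then $v=1$ for $2^j$ steps. So the expected average of $v_t$ over the first $j+2^j$ steps is at least $1/2-o(1)$.

The payments are bounded by the continuous function $\sum_i2^{-i}\chi_{\{d_i\le s_i<l_i\}}$ of $\theta$. By unique ergodicity its time averages converge to $\sum_i2d_i/N_i=2/15$. Therefore

$$J_{(\theta,0)}(u)\ge1/2-2/15>0\ge\lambda,$$

and $u$ is not optimal from $(\theta,0)$. ∎

The boundedness conditions on relative discounted costs in [5, 13] yield a stationary control that is optimal for all initial states. They therefore fail in Model III, although Theorems 2–4 apply to it.
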